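\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathcal T}
\newcommand{\N}{\mathcal N}
\newcommand{\otil}{\widetilde O}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ENR}{\mathrm{ENR}}
\newcommand{\PNR}{\mathrm{PNR}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Beyond the Nash Value in Uninformed Markov Games:\\ A Threshold Between Nash-Value Regret and External Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an unknown episodic Markov game in which the opponent's actions are hidden. Sublinear external regret requires a number of episodes exponential in the horizon $H$. The empirical Nash-value regret of \citet{liu26a} can be kept to $\otil(\sqrt K)$ over $K$ episodes \citep{liu26b}, but one unusual episode can lower its benchmark by $\Omega(K)$. We ask how much of the gap between these two notions is learnable.

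We show that they are the two ends of a single scale. The comparator proves a lower bound on its value in each episode through a Bellman inequality, and pays a price $\lambda$ per unit of change in that bound. The price $\lambda=0$ gives external regret, and $\lambda=\infty$ gives empirical Nash-value regret. With $S$ states and $A$ actions, learnability has a threshold at $\lambda=\widetilde\Theta(SA)$. Below it, every algorithm suffers linear regret in some game of logarithmic horizon. Above it, a parameter-free algorithm has expected regret $\otil(HSA\sqrt K)$ against every oblivious opponent. In particular, the worst case in the empirical Nash value can be taken separately on each of $L$ unknown intervals at an \emph{additive} cost $\otil(HSAL)$, however the opponent plays inside them. For adaptive opponents we prove that this guarantee is impossible, and we recover it under a known speed limit. Our algorithms split the learner's actual transitions among simulated runs of all policies. They are not computationally efficient.
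\end{abstract}

\section{Introduction}

A player who repeatedly faces the same opponent has two aims. It should secure the value of the game, and it should earn more when the opponent plays badly. In a matrix game, no-regret learning meets both. In a Markov game the second aim is much harder, because the opponent also controls the transitions. We study the \emph{uninformed} setting, in which the learner sees states and rewards but not the opponent's actions or policies.

\citet{tian2021} proved that external regret in this setting is $\Omega(\min\{K,\sqrt{2^HK}\})$. They therefore kept only the first aim, and obtained $\otil(K^{2/3})$ regret against the Nash value. \citet{liu26a} asked for a notion that interpolates between the two aims, and for algorithms that adapt to the opponent's non-stationarity. Their empirical Nash-value regret ($\ENR$) takes the worst case at each state only over the policies that the opponent actually used. \citet{liu26b} then showed that $\ENR$ can be made $\otil(\sqrt K)$ against every opponent.

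That settles the rate for $\ENR$, but not the second aim. The benchmark of $\ENR$ treats a policy used once as if it were always available. An opponent who plays optimally in one episode and badly in all the others reduces it to the ordinary Nash value. Polynomial bounds on external regret do not fill the gap, since they become vacuous when the transitions vary quickly at even one state. Two questions remain.
\begin{center}
\emph{1. How far can the benchmark be raised toward external regret before learning becomes impossible?}\\
\emph{2. Can that benchmark be attained at rate $\sqrt K$, with no knowledge of how the opponent varies?}
\end{center}

\paragraph{Contributions.}
We answer both questions, up to logarithmic factors, on a scale that joins the two notions.
\begin{itemize}[leftmargin=*]
\item We define the \emph{priced Nash-value regret} $\PNR_K(\lambda)$. It makes no assumption on the opponent. It equals external regret at $\lambda=0$ and $\ENR$ at $\lambda=\infty$.

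\item Our main result is a parameter-free algorithm with $\E[\PNR_K(\lambda)]=\otil(HSA\sqrt K)$ at a price $\lambda=\otil(SA)$, against every oblivious opponent (Theorem~\ref{thm:main}). This price is optimal: for $\lambda\le cSA/\log K$, the regret can be linear (Theorem~\ref{thm:lower}).

\item As a consequence, suppose that the opponent plays arbitrarily inside unknown sets of policies, and that these sets move a total distance $D$. Against the best fixed policy, evaluated in each episode against the current set, the regret is $\otil(\sqrt K+D)$ (Corollary~\ref{cor:menus}). Thus $\sqrt K$ complete changes of the set are free. Restarting the algorithm of \citet{liu26b} at each change gives only $K^{3/4}$, even with known change times.

\item Against adaptive opponents, Theorem~\ref{thm:main} is false for every algorithm (Theorem~\ref{thm:loweradaptive}). However, if the sets move at a known speed $d$, our base algorithm has regret $\otil(\sqrt K+dK)$ with high probability (Theorem~\ref{thm:base}). This gives $\otil(\sqrt K)$ \emph{external} regret against any learning opponent whose policy moves by $O(1/\sqrt K)$ per episode.
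\end{itemize}

\paragraph{Related work.}
The closest results are those of \citet{liu26a,liu26b}. The latter obtain $\ENR_K=\otil(H^{3/2}S\sqrt{AK})$ against adaptive opponents, using exponential weights over fixed value tables. Their dependence on $A$ is better than ours. \citet{appel2025} obtained a $\sqrt K$ rate earlier for a turn-based benchmark. Both algorithms take exponential time, as ours do. Benchmarks between the value and the best response go back to \citet{mannor2003}, who assume observed actions.

External regret remains exponentially hard with observed actions \citep{liu2022}. It is $\sqrt K$ up to a factor exponential in the horizon or in the number of adversarial steps \citep{wang2026,schlisselberg2026}. \citet{jin2023} obtain $\otil(\sqrt K+C^P)$, where $C^P$ is the total distance of the transitions from one fixed kernel. One switch can make $C^P$ linear in $K$. On the other hand, their bound allows arbitrary reward changes at no cost, which ours does not. \citet{wei2021} obtain $\otil(\min\{\sqrt{LK},\sqrt K+D^{1/3}K^{2/3}\})$ for the stronger dynamic regret, with $L$ stationary pieces or total variation $D$. \citet{radanovic2019} study a second player moving at speed $K^{-\alpha}$, with a known model and revealed policies, and obtain $O(K^{\max\{1-3\alpha/7,1/4\}})$.

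Several of our tools have precedents. Building simulated trajectories from observed transitions is used in off-policy evaluation \citep{fonteneau2010,mandel2016}. Our balancing step is a form of outlier removal \citep{dunagan2004}. Scoring relative to a baseline comes from sleeping experts \citep{freund1997}, and random multi-scale schedules come from non-stationary learning \citep{auer2019,wei2021}. The new ingredient is to let the unfinished simulations choose the real policy, in such a way that simulated reward never exceeds real reward.

\section{Preliminaries}

The game has layers of states $\mathcal S_1,\dots,\mathcal S_H$, followed by one terminal state. There are $S\ge H$ nonterminal states in total. At each state the learner has at most $A$ actions and the opponent has finitely many. The rewards $r(s,a,b)\in[0,1]$ and transitions $P(\cdot\mid s,a,b)$ are unknown. The learner knows the states, its own actions, and the number of episodes $K\ge2$.

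In episode $k$ the learner commits to a Markov policy $\mu^k$. The opponent commits to a Markov policy $\nu^k$ and an initial state $s_1^k$. The learner observes the states, its own actions, and the rewards, whose sum is $R^k$. An \emph{oblivious} opponent fixes all $(\nu^k,s_1^k)$ in advance. An \emph{adaptive} opponent may use the history.

All functions on states are zero at the terminal state. Define
\[
\T^{\mu,\nu}F(s)=\E_{a\sim\mu(s),\,b\sim\nu(s),\,s'\sim P(\cdot\mid s,a,b)}\big[r(s,a,b)+F(s')\big].
\]
The value function is the solution of $V^{\mu,\nu}=\T^{\mu,\nu}V^{\mu,\nu}$. The empirical Nash value of \citet{liu26a} is the solution of $V^*(s)=\max_\mu\min_{k}\T^{\mu,\nu^k}V^*(s)$. With $G_K=\sum_kV^{\mu^k,\nu^k}(s_1^k)$, the two existing notions are
\[
\Reg_K=\max_\mu\sum_kV^{\mu,\nu^k}(s_1^k)-G_K,\qquad \ENR_K=\sum_kV^*(s_1^k)-G_K .
\]
Comparators $\mu$ always range over randomized Markov policies.

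\paragraph{Priced Nash-value regret.}
A \emph{certificate} for $\mu$ is a sequence $F=(F^1,\dots,F^K)$ of nonnegative functions on states with
\begin{equation}\label{eq:cert}
F^k\le \T^{\mu,\nu^k}F^k\qquad\text{for every }k .
\end{equation}
Backward induction gives $F^k\le V^{\mu,\nu^k}$, so $F^k\le H-h+1$ on layer $h$. Let $\Path(F)=\sum_{k<K}\|F^{k+1}-F^k\|_\infty$. For a price $\lambda\in[0,\infty]$, with $\infty\cdot0=0$, define
\[
\PNR_K(\lambda)=\max_{\mu}\ \max_{F\text{ certificate for }\mu}\Big\{\sum_kF^k(s_1^k)-\lambda\,\Path(F)\Big\}-G_K .
\]
Only changes in the certificate are charged. The opponent's policy may change in every episode, and the comparator decides in hindsight which changes are worth following.

\begin{fact}\label{fact:ends}
$\PNR_K(\lambda)$ is nonincreasing in $\lambda$, with $\PNR_K(0)=\Reg_K$ and $\PNR_K(\infty)=\ENR_K$. Changing the opponent's policy in one episode changes the benchmark by at most $(2\lambda+1)H$.
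\end{fact}
\begin{proof}
Monotonicity is clear. The largest certificate for $\mu$ is $F^k=V^{\mu,\nu^k}$, which gives the case $\lambda=0$. A constant certificate satisfies $F\le\min_k\T^{\mu,\nu^k}F$, so $F\le V^*$ by backward induction. Also, $V^*$ is a constant certificate for the policy attaining the maxima in its definition. This gives the case $\lambda=\infty$. For the last claim, replace $F^k$ by zero in the changed episode.
\end{proof}

\paragraph{Menus.}
Certificates arise naturally as follows. A \emph{menu sequence} $\N$ gives, for each $k$ and $s$, a compact set $\N^k(s)$ of mixed actions that contains $\nu^k(s)$. Define the worst-case value of $\mu$ against the $k$-th menu, and the corresponding regret, by
\[
V^{\mu,\N^k}(s)=\min_{\nu(s)\in\N^k(s)}\T^{\mu,\nu}V^{\mu,\N^k}(s),
\qquad
\Reg_K(\N)=\max_\mu\sum_kV^{\mu,\N^k}(s_1^k)-G_K .
\]
Let $\mathrm{dist}$ be the Hausdorff distance induced by total variation. The movement of the menus is
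\[
d_k(\N)=\min\Big\{1,\ \sum_h\max_{s\in\mathcal S_h}\mathrm{dist}\big(\N^k(s),\N^{k+1}(s)\big)\Big\},
\qquad D(\N)=\sum_{k<K}d_k(\N).
\]

\begin{fact}\label{fact:menus}
$F^k=V^{\mu,\N^k}$ is a certificate for $\mu$, and $\|F^{k+1}-F^k\|_\infty\le Hd_k(\N)$.
\end{fact}
\begin{proof}
Inequality \eqref{eq:cert} holds because $\nu^k(s)\in\N^k(s)$. Moving a menu by $\epsilon$ changes the one-step minimum by at most $H\epsilon$. These errors add over layers, and all values lie in $[0,H]$.
\end{proof}

\textbf{Other notation.}
Let $Q=AHK$, and let $\Pi$ be the set of Markov policies whose probabilities are multiples of $1/Q$. Put
\[
n=2A(1+\log_2Q)+1,\qquad \Lambda=nS,\qquad \iota=\log(2SAK).
\]
Both $\Lambda$ and $\log|\Pi|$ are $O(SA\iota)$. Operations on vectors in $\mathbb R^\Pi$ are coordinatewise, and $\ip{\cdot,\cdot}$ is the inner product. The notation $\otil$ hides powers of $\iota$ and of $\log(1/\delta)$, where $\delta$ is a failure probability.

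\section{Base Algorithm: Token Pools and Analysis}\label{sec:base}

We evaluate each policy $\mu$ by moving \emph{tokens} labeled $\mu$ through the game. A token starts at the initial state and waits there. When the learner makes a real transition out of the token's state, the token may follow that transition and collect its reward. A completed token has thus run $\mu$ on transitions taken from several episodes. Tokens are divisible.

\paragraph{Pools.}
A \emph{pool} stores an amount $m(\mu,s)\ge0$ of tokens for each $\mu\in\Pi$ and nonterminal state $s$. The \emph{backlog} of $\mu$ is $M(\mu)=\sum_sm(\mu,s)$. Given positive weights $\omega\in\mathbb R^\Pi$, the \emph{load} of $s$ is $\ip{\omega,m(\cdot,s)}$.

\paragraph{Turns.}
A \emph{turn} of the pool uses one episode. Its inputs are weights $\omega$ and amounts $f\in\mathbb R_{\ge0}^\Pi$ of fresh tokens, with $u=\ip{\omega,f}>0$. In the formulas below, $m$ is the content at the start of the turn.
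\begin{enumerate}[leftmargin=*]
\item \emph{Plan.} Call a nonempty set $\Pi_s\subseteq\Pi$ \emph{balanced} at $s$ if
\begin{equation}\label{eq:balanced}
\sigma_s(a):=\sum_{\mu'\in \Pi_s}\omega(\mu')\,m(\mu',s)\,\mu'(a\mid s)\ \ge\ u\,\mu(a\mid s)
\qquad\text{for all }\mu\in \Pi_s\text{ and all }a .
\end{equation}
If a balanced set exists, choose one by a fixed rule and let $\pi(a\mid s)\propto\sigma_s(a)$. Otherwise call $s$ \emph{idle}, set $\Pi_s=\emptyset$, and let $\pi(\cdot\mid s)$ be uniform.
\item \emph{Move.} Play the Markov policy $\pi$. For each observed step $(s_h,a_h,r_h,s_{h+1})$ and each $\mu\in \Pi_{s_h}$, move
\[
y_h(\mu)=m(\mu,s_h)\,\frac{u\,\mu(a_h\mid s_h)}{\sigma_{s_h}(a_h)}
\]
tokens of $\mu$ from $s_h$ to $s_{h+1}$. Set $y_h(\mu)=0$ for all other $\mu$. Tokens that reach the terminal state disappear. The \emph{credit} of the turn is the vector $c=\sum_hr_hy_h$.
\item \emph{Refill.} For every $\mu$, add $f(\mu)$ tokens at the episode's initial state.
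\end{enumerate}
By \eqref{eq:balanced}, $y_h(\mu)\le m(\mu,s_h)$. So the moves are feasible, and $c\le\sum_hy_h\le M$. Over its life a token earns credit at most $H$.

\begin{lemma}[One turn]\label{lem:turn}
Every turn has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\ip{\omega,c}\le u\sum_hr_h$.
\item With $\omega$ held fixed, the load of each state after the turn is at most the larger of $nu$ and its load before the turn.
\item Let $\nu$ be the opponent's policy, let $\mu\in\Pi$, and let $F\le\T^{\mu,\nu}F$ be fixed before the episode. Put $X_h=y_h(\mu)\big(r_h+F(s_{h+1})-F(s_h)\big)$. Then $X_h$ has nonnegative mean given the history up to $s_h$. If $m^+$ is the content after the turn, then
\[
c(\mu)+\sum_s\big(m^+(\mu,s)-m(\mu,s)\big)F(s)=f(\mu)F(s_1)+\sum_hX_h .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the definition of $\sigma$, we have $\ip{\omega,y_h}=u$ if $s_h$ is not idle. Otherwise $y_h=0$. Rewards are nonnegative, so (a) follows.

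(b) Only visited states change. Each receives load $u$ or $0$, and a non-idle one also loses load $u$. It remains to show that an idle state $s$ has load at most $(n-1)u$.

Start from the set $\Pi$. Repeatedly delete a policy $\mu$ that violates \eqref{eq:balanced} for the current set and some action $a$. Give it the label $(a,i)$, where $\mu(a\mid s)\in(2^{-i-1},2^{-i}]$. Since $s$ is idle, every policy is eventually deleted. A violator has $\mu(a\mid s)\ge1/Q$, so there are at most $A(1+\log_2Q)$ labels.

Let $\mu_0$ be the first policy to receive a given label, and let $x$ be the load at $s$ due to all policies with that label. They are all present when $\mu_0$ is deleted, so at that time
\[
\tfrac12\,x\,\mu_0(a\mid s)\le\sigma_s(a)<u\,\mu_0(a\mid s).
\]
Thus $x<2u$. Summing over labels proves the claim.

(c) The identity records the moves and the refill. Let $s=s_h$. If $\mu\notin \Pi_s$ then $X_h=0$. Otherwise \eqref{eq:balanced} shows that $\sigma_s(a)>0$ whenever $\mu(a\mid s)>0$. Since $\pi(a\mid s)\propto\sigma_s(a)$, the conditional mean of $X_h$ is
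\[
\frac{u\,m(\mu,s)}{\sum_a\sigma_s(a)}\big(\T^{\mu,\nu}F(s)-F(s)\big)\ge0. \qedhere
\]
\end{proof}

Parts (a) and (b) hold on every trajectory, whatever the opponent does. Part (c) says that tokens earn at least their certified value on average, although the pool does not know the certificate. This is why we never need to search over sequences of value functions.

\subsection{Main Result for the Base Algorithm}

When the certificate drops by $\gamma$, each waiting token loses at most $\gamma$ of certified value. If $\gamma$ is known, we can repay this loss with a bonus.

\begin{algo}[Token Hedge]\label{alg:base}
The input is $\gamma\ge0$. Set $\eta=(H^3K)^{-1/2}$, $\beta=\gamma+2\eta H^3$ and $W=\lfloor H/(24\beta)\rfloor$. If $W=0$, play arbitrarily. Otherwise start with $p$ uniform on $\Pi$, and do the following in each epoch of $W$ episodes.
\begin{enumerate}[leftmargin=*]
\item Start with an empty pool and scores $Z=0\in\mathbb R^\Pi$.
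\item In episode $k$, let $N=M+1$. Take a turn with $\omega=pe^{\eta Z}$ and $f\equiv1$. Add $c+\beta N-R^k$ to $Z$.
\item At the end of the epoch, add $HM$ to $Z$ and set $p\gets pe^{\eta Z}/\ip{p,e^{\eta Z}}$.
\end{enumerate}
\end{algo}

\begin{theorem}[Adaptive opponents]\label{thm:base}
Let the opponent be adaptive. Let $\N$ be a menu sequence, unknown to the learner, in which $\N^k$ is determined before episode $k$ is played. With probability at least $1-\delta$, Algorithm~\ref{alg:base} satisfies
\[
\ENR_K=\otil\big(SA(H^{3/2}\sqrt K+\gamma K)\big),
\]
and the same bound holds for $\Reg_K(\N)$ if $d_k(\N)\le\gamma/H$ for all $k$.
\end{theorem}

The proof is in Appendix~\ref{app:base}. For singleton menus, $\Reg_K(\N)$ is external regret. So with $\gamma=H/\sqrt K$, one algorithm has $\otil(\sqrt K)$ empirical Nash-value regret against all opponents, and $\otil(\sqrt K)$ external regret against those that move by at most $1/\sqrt K$ per episode.

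\section{Competing with Every Certificate: A Meta-Algorithm}\label{sec:meta}

A general certificate can jump at unknown times, and a jump costs its size times the comparator's backlog. Lemma~\ref{lem:turn}(b) controls only the weighted average backlog. A policy of small weight may send its tokens to states that the learner seldom visits. We need to keep the backlog of \emph{every} policy small.

\subsection{Algorithm and Main Results}

We run one pool at each of the \emph{levels} $j=0,\dots,J$. Set
\[
J=\lceil\tfrac12\log_2K\rceil,\quad W=2^J,\quad \alpha=\frac1{8J},\quad \Gamma=128J\Lambda,\quad
\eta=\frac1{1024J^2HW},\quad \theta_j=(J+1)2^j\eta .
\]
Let $u_0=4$, and let $u_j=2^{-j}$ for $j\ge1$. Write $M_j$ for the backlog at level $j$. A policy is \emph{congested} at level $j$ if $M_j(\mu)>\Gamma$.

\begin{algo}[Multi-Level Token Hedge]\label{alg:meta}
Start with $p$ uniform on $\Pi$. For each epoch $I_0$ of $W$ episodes, do the following.

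For $j=1,\dots,J$, let $I_j$ be the first or second half of $I_{j-1}$, chosen by a fair coin. Level $j$ is \emph{active} during $I_j$. It starts with an empty pool and scores $Z_j=0$. Its weights are always $\omega_j=pe^{\theta_jZ_j}$. In each episode $k$:
\begin{enumerate}[leftmargin=*]
\item \emph{Route.} Let $w_0\equiv1$ and $w_{J+1}\equiv0$. For each active $j<J$ in increasing order, let $w_{j+1}=w_j$ on the policies congested at level $j$, and $w_{j+1}=\rho w_j$ on the others. Choose $\rho\in[0,1]$ so that $\ip{p,w_{j+1}}=\alpha2^{-j}$.
\item \emph{Plan.} For each active $j$, put
\[
v_j=w_j-w_{j+1},\qquad \kappa_j=\ip{\omega_j,v_j}/u_j,\qquad f_j=v_j/\kappa_j .
\]
Let $\pi_j$ be the policy that pool $j$ plans from $(\omega_j,f_j)$. Note that $\ip{\omega_j,f_j}=u_j$.
\item \emph{Play.} Select at most one active level, level $j$ with probability $\kappa_j$. The selected level takes its turn and receives credit $c_j$. All other levels have $c_j=0$. If no level is selected, play $\pi_0$ and discard the trajectory.
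\item \emph{Score.} Let $\widehat R=R^k\,\I\{\text{level $0$ was selected}\}/\kappa_0$. For each active $j$, add $c_j-v_j\widehat R$ to $Z_j$. If $k$ is the last episode of $I_j$, then also add $HM_j$.
\end{enumerate}
At the end of the epoch, put $Z=\sum_j2^jZ_j$ and set $p\gets pe^{\eta Z}/\ip{p,e^{\eta Z}}$.
\end{algo}

Lemma~\ref{lem:invariants} shows that all steps are well defined.

\paragraph{High-level ideas.}
A level admits no fresh tokens of a congested policy. It passes the task of evaluating that policy to the next level, so every backlog stays below $2\Gamma$. Congested policies have little total weight. The next level can therefore serve them twice as intensively, provided that it runs for half as long. The factor $2^j$ in $Z$ corrects for this subsampling.

The subsampling is very noisy, since $2^jZ_j$ can fluctuate by order $W$. We never have to bound this variance. Each level updates its own weights after every episode, at a rate proportional to $2^j$. When its weights favor its admitted policies, it takes a larger share $\kappa_j$ of the episodes from the baseline $\pi_0$. The growth of its total weight is then matched by real reward above that baseline. Finally, the baseline does not depend on $I_1,\dots,I_J$, so it cancels from the comparator's score in expectation.

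\begin{theorem}[Main result]\label{thm:main}
Let $\lambda^\star=512J^2\Lambda=O(SA\iota^3)$. For every game and every oblivious opponent, Algorithm~\ref{alg:meta} satisfies
\[
\E\big[\PNR_K(\lambda^\star)\big]=O\big(HSA\sqrt K\,\iota^3\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Combining the theorem with Fact~\ref{fact:menus} gives the following.

\begin{corollary}\label{cor:menus}
For an oblivious opponent, and simultaneously for all fixed menu sequences $\N$,
\[
\E[\Reg_K(\N)]=\otil\big(HSA(\sqrt K+D(\N))\big).
\]
\end{corollary}

For example, partition $[K]$ into $L$ intervals in any way. Let $\N^k(s)$ consist of the mixed actions that the opponent used at $s$ in the interval containing $k$. The regret against this local version of the empirical Nash value is $\otil(\sqrt K+L)$. The case $L=1$ is $\ENR$. Singleton menus give external regret $\otil(\sqrt K+D)$, where $D$ is the opponent's path length and is at most its number of switches. The corollary also covers mixed cases, such as an opponent who is erratic at some states and drifts at others.

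\subsection{Lower Bounds}

The rate $\sqrt K$ is already necessary against a fixed opponent. The next theorem shows that the price is optimal as well. Let $\ell=\lceil\log_2(8K)\rceil$.

\begin{theorem}[The price is optimal]\label{thm:lower}
Let $A\ge2$, $H\ge\ell+1$, $S\ge4H$ and $\lambda\le SA/(192(\ell+1))$. There is a game with horizon $H$, at most $S$ states and $A$ actions in which, for every learner, some oblivious opponent forces
\[
\E[\PNR_K(\lambda)]\ge \frac{K}{32\sqrt A}.
\]
\end{theorem}

The horizon need only be logarithmic in $K$. So below the threshold, no bound $\mathrm{poly}(H,S,A)K^{1-\epsilon}$ is possible for any $\epsilon>0$. The restriction to oblivious opponents in Theorem~\ref{thm:main} is also necessary.

\begin{theorem}[Adaptive opponents are harder]\label{thm:loweradaptive}
Let $1\le\lambda\le K^{1/3}/33$. There is a game with $A=2$, $H=2\ell+1$ and $S=3H$ in which, for every learner, some adaptive opponent forces $\E[\PNR_K(\lambda)]=\Omega(K/\lambda)$.
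\end{theorem}

Both proofs are in Appendix~\ref{app:lower}.

\section{Conclusion and Open Problems}

Empirical Nash-value regret is far from the strongest guarantee available at rate $\sqrt K$. Against an oblivious opponent, the learner can collect the value of any certificate, less $\otil(SA)$ per unit of its variation. No substantially smaller price is possible. Three problems remain.
\begin{itemize}[leftmargin=*]
\item \textbf{Computation.} Our algorithms keep a weight for every policy in $\Pi$. What is the smallest price at which a polynomial-time learner has $\sqrt K$ regret?
\item \textbf{The leading factor.} The price and the exponent of $K$ are tight up to logarithms. We do not claim that the factor $HSA$ in front of $\sqrt K$ is tight.
\item \textbf{The adaptive threshold.} Theorem~\ref{thm:loweradaptive} rules out $\sqrt K$ regret at prices up to order $K^{1/3}$. Where is the threshold for adaptive opponents?
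\end{itemize}

\appendix

\section{Supporting Lemmas}

We use $e^x\le1+x+x^2$ for $|x|\le1$, and its consequence $e^x-1\le2x$ for $x\in[0,1]$.

\begin{lemma}[Rounding]\label{lem:round}
For every Markov policy $\mu$ there is a $\tilde\mu\in\Pi$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every certificate $F$ for $\mu$, there is a certificate $\tilde F\ge F-H/K$ for $\tilde\mu$ with $\Path(\tilde F)\le\Path(F)$.
\item For every constant certificate $F$ for $\mu$, there is a constant certificate $\tilde F\ge F-3H/K$ for $\tilde\mu$ whose values are multiples of $1/K$.
\item $V^{\tilde\mu,\N^k}\ge V^{\mu,\N^k}-H/K$ for every menu.
\end{enumerate}
\end{lemma}
\begin{proof}
Round $\mu$ to within total variation $A/Q=1/(HK)$ at each state. This changes the mean of any $[0,H]$-valued function of the action by at most $1/K$. Backward induction gives (c).

For (a), take $\tilde F^k=(F^k-(H-h+1)/K)_+$ on layer $h$. On that layer, $\T^{\tilde\mu,\nu^k}\tilde F^k$ is nonnegative and at least $\T^{\mu,\nu^k}F^k-1/K-(H-h)/K$. Hence \eqref{eq:cert} holds. The map $F^k\mapsto\tilde F^k$ does not increase distances.

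For (b), round $F$ down to multiples of $1/K$, subtract $2(H-h+1)/K$ on layer $h$, and take the positive part. The next layer has lost at most $(2(H-h)+1)/K$, so the same argument applies.
\end{proof}

\begin{lemma}[Total load]\label{lem:load}
Suppose that a pool starts empty and that all its turns have $u\le\bar u$. Then at all times
\[
\ip{\omega,M}\le\Lambda\bar u+\sum\ip{(\omega^{\rm new}-\omega^{\rm old})_+,M}.
\]
The sum is over the weight updates so far, with $M$ evaluated at the time of each update.
\end{lemma}
\begin{proof}
Consider $\sum_s(\ip{\omega,m(\cdot,s)}-n\bar u)_+$, which starts at zero. A turn does not increase it, by Lemma~\ref{lem:turn}(b). A weight update increases it by at most the corresponding summand.
\end{proof}

Let $p^{(i)}$ be the distribution used in epoch $i$ of either algorithm, and let $Z^{(i)}$ be the final score of that epoch. The last updated probability of any $\mu\in\Pi$ is at most one. Unrolling the updates gives
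\begin{equation}\label{eq:hedge}
\sum_iZ^{(i)}(\mu)\le\frac{\log|\Pi|}{\eta}+\sum_i\frac1\eta\log\ip{p^{(i)},e^{\eta Z^{(i)}}} .
\end{equation}

\section{Regret Bound of the Base Algorithm}\label{app:base}

We prove Theorem~\ref{thm:base}. If $W=0$, then $\beta>H/24$ and the trivial bound $HK$ suffices. Assume $W\ge1$. Then $\beta W\le H$ and $\eta HW\le1/48$.

\textbf{Backlog.}
Fix an epoch and number its episodes $t=1,2,\dots$. A shorter last epoch is treated in the same way. Let $M_t$ be the backlog after turn $t$, let $N_t=M_{t-1}+1$, and let $g_t=\sum_hy_h$ be the amount moved in turn $t$. Coordinatewise,
\[
c_t\le g_t\le N_t\le W,\qquad M_t\le N_t,\qquad N_{t+1}\le N_t+1 .
\]
Each policy receives at most $W$ tokens, so $|Z|\le3HW$ throughout. Hence $|\eta Z|\le1/16$, $p/2\le\omega\le2p$, and every turn has $u\le2$.

Let $Y_t(\mu)=\sum_h\sum_{s\in\mathcal S_h}(H-h+1)m(\mu,s)$ after turn $t$. This counts the moves that the tokens of $\mu$ have left. We have $Y_0=0$, $0\le Y_t\le HN_t$ and $g_t=H+Y_{t-1}-Y_t$. Summation by parts gives, for every $T$,
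\begin{equation}\label{eq:parts}
\sum_{t\le T}g_tN_t=H\sum_{t\le T}N_t+\sum_{t<T}Y_t(N_{t+1}-N_t)-Y_TN_T\le2H\sum_{t\le T}N_t .
\end{equation}

Put $\bar N=1+\max_t\ip{p,M_t}$. The update after turn $t$ raises $\omega$ by at most $4\eta p(g_t+\beta N_t)$. By Lemma~\ref{lem:load} and \eqref{eq:parts}, at all times before the final addition of $HM$,
\[
\ip{\omega,M}\le2\Lambda+4\eta\sum_t\ip{p,g_tN_t+\beta N_t^2}\le2\Lambda+12\eta HW\bar N\le2\Lambda+\bar N/4 .
\]
Since $p\le2\omega$, we get $\bar N\le1+4\Lambda+\bar N/2$. Thus $\bar N\le10\Lambda$.

\textbf{Total weight.}
Let $z_t=c_t+\beta N_t-R^t$. Since $u=\ip{\omega,1}$, Lemma~\ref{lem:turn}(a) gives $\ip{\omega,c_t-R^t}\le0$. Also $z_t^2\le2g_tN_t+2H^2$. So episode $t$ raises $\ip{\omega,1}$ by at most
\[
2\eta\beta\bar N+4\eta^2\big(\ip{p,g_tN_t}+H^2\big).
\]
The final addition raises it by at most $4\eta H\bar N$. Sum these bounds, and use \eqref{eq:parts} and $\log x\le x-1$, to obtain
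\[
\tfrac1\eta\log\ip{p,e^{\eta Z}}=O(H\Lambda).
\]
There are at most $1+48\beta K/H$ epochs. By \eqref{eq:hedge}, on every trajectory and for every $\mu\in\Pi$,
\begin{equation}\label{eq:baseupper}
\sum_iZ^{(i)}(\mu)\le\frac{\log|\Pi|}\eta+O\big(\Lambda(H+\beta K)\big).
\end{equation}

\textbf{The comparator's score.}
Fix $\mu\in\Pi$ and nonnegative functions $F^k$, each determined before episode $k$ is played. Define $X_h^k$ as in Lemma~\ref{lem:turn}(c), but set it to zero in episodes where \eqref{eq:cert} fails. Then $X_h^k$ has nonnegative conditional mean, and $|X_h^k|\le Hy_h(\mu)\le HW$.

Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, we have $\E\exp\big(-\sum_{k,h}(\eta X_h^k+\eta^2(X_h^k)^2)\big)\le1$. Moreover, \eqref{eq:parts} gives $\sum_{k,h}(X_h^k)^2\le2H^3\sum_kN_k(\mu)$. By Markov's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:conc}
\sum_{k,h}X_h^k+2\eta H^3\sum_kN_k(\mu)\ge-\frac{\log(1/\delta')}\eta .
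\end{equation}

Suppose that $F$ turns out to be a certificate with $\|F^{k+1}-F^k\|_\infty\le\gamma$ for all $k$. Sum the identity of Lemma~\ref{lem:turn}(c) over each epoch. Replacing $F^k$ by $F^{k+1}$ lowers $\sum_sm(\mu,s)F(s)$ by at most $\gamma N_k(\mu)$. At the end of the epoch this quantity is at most $HM(\mu)$. Since $\beta=\gamma+2\eta H^3$, inequality \eqref{eq:conc} yields
\begin{equation}\label{eq:baselower}
\sum_iZ^{(i)}(\mu)\ge\sum_k\big(F^k(s_1^k)-R^k\big)-\frac{\log(1/\delta')}\eta .
\end{equation}

\textbf{Putting together.}
Take a union bound over all $\mu\in\Pi$ and the following choices of $F$: the sequence $F^k=V^{\mu,\N^k}$, and the $(HK+1)^S$ constant sequences with values in $\{0,1/K,\dots,H\}$. This requires $\log(1/\delta')=O(SA\iota+\log(1/\delta))$. By Azuma's inequality, $\sum_kR^k\le G_K+H\sqrt{2K\log(2/\delta)}$ with probability at least $1-\delta/2$.

Now combine \eqref{eq:baseupper} and \eqref{eq:baselower}. The constant sequences give the bound on $\ENR_K$, by Fact~\ref{fact:ends} and Lemma~\ref{lem:round}(b). The menu values give the bound on $\Reg_K(\N)$, by Fact~\ref{fact:menus} and Lemma~\ref{lem:round}(c). \qed

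\section{Regret Bound of the Meta-Algorithm}\label{app:main}

Fix an oblivious opponent. The three lemmas below concern one complete epoch, and their expectations are conditional on the earlier epochs. A superscript $k$ denotes the value of a variable in episode $k$. Write $V_j^k=V^{\pi_j^k,\nu^k}(s_1^k)$ for the value of the plan of level $j$. The choice of parameters gives
\begin{equation}\label{eq:theta}
\theta_j|I_j|=(J+1)\eta W\le\frac1{512JH}.
\end{equation}

\begin{lemma}[Invariants]\label{lem:invariants}
Algorithm~\ref{alg:meta} is well defined. At all times, $|\theta_jZ_j|\le1/16$ and $M_j\le2\Gamma$. In every episode, $\kappa_0\ge1/10$. Until the final addition of $HM_j$, we have $\ip{\omega_j,M_j}\le2\Lambda u_j$.
\end{lemma}
\begin{proof}
We use induction over episodes, and also prove that $f_j\le16J$. Assume the claims up to the current episode. Then $p/2\le\omega_j\le2p$.

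\emph{Routing.} By Markov's inequality, the policies congested at level $j$ have $p$-mass at most
\[
4\Lambda u_j/\Gamma=\alpha u_j/4\le\alpha2^{-j}.
\]
Also $\ip{p,w_j}>\alpha2^{-j}$, since it equals $1$ for $j=0$ and $2\alpha2^{-j}$ otherwise. So the required $\rho\in[0,1]$ exists, and $0\le v_j\le1$.

\emph{Selection.} The mass $\ip{p,v_j}$ is $1-\alpha$ for $j=0$, is $\alpha2^{-j}$ for $0<j<J$, and is $2\alpha2^{-J}$ for $j=J$. Hence $\kappa_0\in[1/10,1/2]$, and $\kappa_j\in[\alpha/2,4\alpha]$ for $j\ge1$. The probabilities sum to at most one. Moreover, $f_j\le16J$ and $\widehat R\le10H$.

\emph{Backlog.} A congested policy has $v_j(\mu)=0$ and receives no tokens. At level $J$ no policy is congested during routing, because that level lasts one episode. Thus $M_j\le\Gamma+16J\le2\Gamma$.

\emph{Scores.} A policy receives at most $16J|I_j|$ tokens at level $j$. Each contributes at most $2H$ to $Z_j$, including the final addition. So $-10H|I_j|\le Z_j\le32JH|I_j|$, and \eqref{eq:theta} gives $|\theta_jZ_j|\le1/16$.

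\emph{Load.} An episode raises $\omega_j$ by at most $2\theta_j\omega_jc_j$. By Lemma~\ref{lem:turn}(a), $\ip{\omega_j,c_j}\le Hu_j$. Lemma~\ref{lem:load} and \eqref{eq:theta} now give
\[
\ip{\omega_j,M_j}\le\Lambda u_j+|I_j|\cdot2\Gamma\cdot2\theta_jHu_j\le2\Lambda u_j . \qedhere
\]
\end{proof}

\begin{lemma}[Total weight]\label{lem:weight}
\[
\frac1\eta\,\E\log\ip{p,e^{\eta Z}}\le\E\sum_{k\in I_0}\big(V^{\mu^k,\nu^k}(s_1^k)-V_0^k\big)+25JH\Lambda .
\]
\end{lemma}
\begin{proof}
The vector $\eta Z$ is the average of the $J+1$ vectors $\theta_jZ_j$. Convexity and $\log x\le x-1$ give
\begin{equation}\label{eq:split}
\log\ip{p,e^{\eta Z}}\le\frac1{J+1}\sum_{j=0}^J\big(\ip{p,e^{\theta_jZ_j}}-1\big).
\end{equation}

Consider level $j$ in an episode $k\in I_j$. Let $\E_k$ condition on the intervals and on all earlier episodes. Then $\E_k\widehat R=V_0^k$ and $\E_k\widehat R^2\le10H^2$. By Lemma~\ref{lem:turn}(a), $\E_k\ip{\omega_j,c_j}\le\kappa_ju_jV_j^k$. By definition, $\ip{\omega_j,v_j}=\kappa_ju_j$.

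The increment $z=c_j-v_j\widehat R$ satisfies $z^2\le2\Gamma c_j+v_j\widehat R^2$, because $0\le c_j\le2\Gamma$ and $0\le v_j\le1$. Using $10H\le\Gamma$, we obtain
\[
\E_k\ip{\omega_j,e^{\theta_jz}-1}\le\theta_ju_j\kappa_j\big(V_j^k-V_0^k+3\theta_j\Gamma H\big).
\]
By \eqref{eq:theta}, $3\theta_j\Gamma H|I_j|\le\Lambda$. The final addition of $HM_j$ raises the total weight by at most $2\theta_jH\ip{\omega_j,M_j}\le4\theta_ju_jH\Lambda$. Therefore
\[
\E\ip{p,e^{\theta_jZ_j}}-1\le\theta_ju_j\Big(\E\sum_{k\in I_j}\kappa_j^k(V_j^k-V_0^k)+5H\Lambda\Big).
\]

Insert this in \eqref{eq:split} and divide by $\eta$. The coefficient $\theta_ju_j/((J+1)\eta)$ equals $1$ for $j\ge1$. It equals $4$ for $j=0$, where the sum over $k$ vanishes. The additive terms total $5(J+4)H\Lambda\le25JH\Lambda$. Finally, the learner plays $\pi_0$ unless a level $j\ge1$ is selected, so
\[
\sum_{j\ge1:\,k\in I_j}\kappa_j^k(V_j^k-V_0^k)=\E_kV^{\mu^k,\nu^k}(s_1^k)-V_0^k . \qedhere
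\]
\end{proof}

\begin{lemma}[The comparator's score]\label{lem:score}
Let $F$ be a fixed certificate for $\mu\in\Pi$. Put $\phi_k=\|F^{k+1}-F^k\|_\infty$ for $k<K$, and $\phi_K=0$. Then
\[
\E Z(\mu)\ge\E\sum_{k\in I_0}\big(F^k(s_1^k)-V_0^k\big)-\lambda^\star\sum_{k\in I_0}\phi_k .
\]
\end{lemma}
\begin{proof}
Write $\xi^k=F^k(s_1^k)-V_0^k$. Fix a level $j$, with content $m_j$, and follow the quantity
\[
Z_j(\mu)+\sum_sm_j(\mu,s)F^k(s),
\]
which starts at zero. In episode $k\in I_j$, the expected amount of fresh tokens is $\kappa_jf_j=v_j$, and the expected deduction from the score is $v_jV_0^k$. By Lemma~\ref{lem:turn}(c), the quantity grows by at least $v_j^k(\mu)\xi^k$ in conditional expectation. Replacing $F^k$ by $F^{k+1}$ lowers it by at most $2\Gamma\phi_k$. The final addition $HM_j(\mu)$ is at least its second term. Hence
\begin{equation}\label{eq:level}
\E Z_j(\mu)\ge\sum_{k\in I_0}\E\Big[\I\{k\in I_j\}\big(v_j^k(\mu)\xi^k-2\Gamma\phi_k\big)\Big].
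\end{equation}

We now use obliviousness. Fix $j<J$ and condition on all the intervals. The pools and scores of levels $0,\dots,j$ evolve as a Markov chain on their own. Indeed, the opponent's sequence is fixed, and the selection probabilities, plans and updates of these levels do not refer to any higher level. The transition probabilities of this chain involve only $I_0,\dots,I_j$. So, given $I_0,\dots,I_j$, the chain is independent of the coin that chooses $I_{j+1}$.

For $k\in I_j$, both $w_{j+1}^k$ and $\xi^k$ are functions of this chain. It follows that
\[
\E\big[2^{j+1}\I\{k\in I_{j+1}\}\,w_{j+1}^k(\mu)\,\xi^k\big]=\E\big[2^{j}\I\{k\in I_j\}\,w_{j+1}^k(\mu)\,\xi^k\big].
\]
Since $v_j=w_j-w_{j+1}$, $w_0=1$ and $w_{J+1}=0$, the sum over levels telescopes:
\[
\sum_{j=0}^J\E\big[2^j\I\{k\in I_j\}\,v_j^k(\mu)\,\xi^k\big]=\E\xi^k .
\]
Multiply \eqref{eq:level} by $2^j$ and sum over $j$. The lemma follows because $\Pr(k\in I_j)=2^{-j}$ and $2\Gamma(J+1)\le\lambda^\star$.
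\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The opponent is oblivious, so the benchmark is not random. Fix a maximizing pair and round it by Lemma~\ref{lem:round}(a). This gives $\mu\in\Pi$ and a certificate $F$, and loses at most $H$.

Take expectations in \eqref{eq:hedge} over the complete epochs. Apply Lemma~\ref{lem:score} on the left and Lemma~\ref{lem:weight} on the right. The terms $V_0^k$ cancel. An incomplete last epoch contributes at most $HW$. We get
\[
\E[\PNR_K(\lambda^\star)]\le1024J^2HW\log|\Pi|+25JH\Lambda\frac KW+HW+H .
\]
Since $\sqrt K\le W\le2\sqrt K$ and $J=O(\iota)$, this is $O(HSA\sqrt K\iota^3)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We encode a parity in the transitions, as \citet{abbasi2013} did for computational hardness. Here the parity is hidden statistically, because the learner has too few visits to read it.

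\textbf{The game.}
Let $N=\lfloor S/(4(\ell+1))\rfloor$, $q=\lfloor A/2\rfloor$ and $\epsilon=1/(8\sqrt A)$. The hypotheses give $N\ge1$ and $\lambda\le Nq/8$.

There are $N$ disjoint chains. Each has two states $z\in\{0,1\}$ in each of the layers $1,\dots,\ell+1$. In layers $h\le\ell$, an opponent action is a table $e_h\in\{0,1\}^A$. The learner's action $a$ then moves $z$ to $z\oplus e_h(a)$, with no reward. In layer $\ell+1$, the opponent's action is the reward, $0$ or $1$. Each later layer has a single state with no reward. There are at most $S$ states in all.

\textbf{The opponent.}
Episodes start at $z=0$ and cycle through the chains. Divide them into blocks of $Nq$. A \emph{group} consists of the episodes of one block that use one chain, so it has at most $q$ episodes.

Draw a key $x\in[A]^\ell$ uniformly. For each group, draw independent uniform tables $e_1,\dots,e_\ell$, and define its label $y=\bigoplus_he_h(x_h)$. Throughout the block, the opponent uses these tables in that chain. At state $z$ of layer $\ell+1$, it pays reward $1$ with probability $\frac12+\epsilon(-1)^{z+y}$.

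\textbf{The benchmark.}
The policy that plays $x_h$ in layer $h$ has value $\frac12+\epsilon$ in every episode. Use its value functions as the certificate. They change only between blocks, and by at most $2\epsilon$. So the benchmark is at least
\[
K\big(\tfrac12+\epsilon\big)-\lambda\cdot2\epsilon\frac K{Nq}\ge K\big(\tfrac12+\tfrac34\epsilon\big).
\]

\textbf{The learner.}
Let $z_k$ be the state reached in layer $\ell+1$ in episode $k$, and let $y_k$ be the label of its group. First consider a null model in which the labels are independent fair bits. Before $z_k$ is determined, the label $y_k$ has entered only through fewer than $q$ rewards. Each contributes at most $16\epsilon^2$ to the Kullback--Leibler divergence between the cases $y_k=0$ and $y_k=1$. By Pinsker's inequality,
\[
\E_{\rm null}(-1)^{z_k+y_k}\le\sqrt{8q\epsilon^2}\le\tfrac14 .
\]

Call a group \emph{exposed} if, for every $h\le\ell$, the learner plays $x_h$ in layer $h$ in some episode of the group. In the null model the interaction is independent of $x$. A group tries at most half of the actions in each layer, and there are at most $K$ groups. So some group is exposed with probability at most $K2^{-\ell}\le1/8$.

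Now fix $x$, the labels, and a transcript with no exposed group. In each group, some bit $e_h(x_h)$ is not among the table entries that the transcript reveals. The parity is therefore independent of the revealed entries and uniform. So this outcome has the same probability in both models. The two models are thus within total variation $1/8$, and $\E(-1)^{z_k+y_k}\le\frac12$ in the real one.

It follows that $\E G_K\le K(\frac12+\frac12\epsilon)$, and the expected regret is at least $\epsilon K/4$. Some fixed choice of the key and tables attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:loweradaptive}}

We place the combination lock of \citet{tian2021} behind a changing gate. Let $N=\lceil32\lambda\rceil$ and $q=\lfloor K/N^2\rfloor$. Then $q\ge N$ and $q\ge K/(2N^2)$.

\textbf{The game.}
Each layer has the states $0$, $1$ and \emph{safe}. An opponent action specifies a next state and a reward in $\{0,\frac12,1\}$ for each of the learner's two actions. The opponents below pay rewards only in the last layer. They keep the safe state absorbing and pay $\frac12$ there. Every episode starts at state $0$.

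Split the episodes into $N$ windows, each of length at least $K/(2N)$. In window $i$, the first $\ell$ layers form a gate. The learner stays at state $0$ while its actions spell the $\ell$-bit expansion of $i$, and goes to the safe state at its first mismatch. Passing the gate is called an \emph{entry}. The next $\ell$ steps are of one of two kinds.
\begin{itemize}[leftmargin=*]
\item A \emph{decoy} moves to a uniform state in $\{0,1\}$ at each step and pays $0$ at the end.
\item A \emph{lock} has a key $x\in\{0,1\}^\ell$ and a path $y\in\{0,1\}^\ell$, with $y_0=0$. At step $t$, state $y_{t-1}$ with action $x_t$ leads to $y_t$. Every other pair of a state in $\{0,1\}$ and an action leads to $1-y_t$. The final reward is $1$ at $y_\ell$ and $0$ at $1-y_\ell$.
\end{itemize}
The lock pays exactly when the learner's actions spell $x$. If $y$ is fresh and uniform, the visited states are independent fair bits whatever the actions. So a fresh lock looks like a decoy unless the learner spells $x$.

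\textbf{The opponents.}
Opponent $0$ always uses the decoy. Opponent $i\ge1$ differs only in window $i$. There it uses a lock with a uniform key and a uniform path, and redraws the path after each entry. After the $q$-th entry, it sends all actions to the safe state for the rest of the window.

As certificates we use exact value functions. They lie in $[0,1]$, so each change of the opponent's policy adds at most $1$ to $\Path(F)$.

\textbf{Case 1: the expected number of entries against opponent $0$ is at least $Nq/4$.}
A policy that spells $0$ at the gate always earns $\frac12$, and each entry loses $\frac12$ relative to it. Against opponent $0$,
\[
\E[\PNR_K(\lambda)]\ge Nq/8-\lambda N\ge Nq/16\ge K/(32N).
\]

\textbf{Case 2: that expected number is less than $Nq/4$.}
Then some window $i$ has fewer than $q/4$ expected entries. Consider the event that it has fewer than $q$ entries and that none of them spells $x$. Against opponent $0$, with $x$ drawn independently, this event has probability at least $1-\frac14-K2^{-\ell}\ge\frac12$. It has the same probability against opponent $i$, because the two opponents give the same probability to every transcript in the event.

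Against opponent $i$, take the policy that spells $i$ and then $x$. Its value is $1$ while the lock is available and $\frac12$ otherwise. This is at least the learner's reward in every episode. On the event above, it exceeds that reward by at least $\frac12$ throughout window $i$. Since $\E G_K=\E\sum_kR^k$,
\[
\E[\PNR_K(\lambda)]\ge\frac K{8N}-\lambda(N+q)\ge\frac K{16N}.
\]
As $N\le33\lambda$, both cases give $\Omega(K/\lambda)$. \qed

\end{document}
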